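# Exact worst-case rates for linear combinations of nearest neighbor density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the smallest worst-case $L_q$ risk of a linear combination of $k$-nearest neighbor density estimates with nonrandom real weights and orders at most $n/2$. We also determine the best single order and its risk. The densities range over a Hölder ball of any smoothness $\beta$ on $\mathbb R^d$ and may vanish. The loss is integrated over a ball ($1\le q<\infty$) or over $\mathbb R^d$ ($1<q<\infty$). No such weights remove the bias at a quadratic zero, so the worst-case mean integrated squared error is at least of order $n^{-5/(d+7)}$, however large $\beta$ is. For this error, a single order matches the rate of the best combination for every $\beta$ if and only if $d\le7$. For the loss on a ball and large $\beta$, weights computed from the observed distances break the barrier.

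*Keywords:* Density estimation; Hölder class; Minimax rate; Nearest neighbor method

## 1. Introduction

The nearest neighbor density estimate of Loftsgaarden and Quesenberry (1965) depends on one integer, the order $k$. At a point where the density is positive and twice differentiable, the expansions of Mack and Rosenblatt (1979) lead to $k\asymp n^{4/(d+4)}$. Hall (1983) showed that under integrated loss the best order also depends on the tails. Biau et al. (2011) studied weighted averages of neighbor volumes. Kung et al. (2012) asked for the best linear combination of estimates of different orders. In a Gamma limit, where bias is absent, they found that all the weight goes to the last term. From simulations in the plane they recommended $k=2n^{1/d}$.

Once bias is counted, there is reason to doubt that the last term is enough. In the estimation of functionals, signed weights cancel successive bias terms (Sricharan et al., 2013; Berrett et al., 2019). The main results there, like the $L_q$ rates of Zhao and Lai (2022) for density estimation, assume that the density is bounded below on its support or that its derivatives decay with it. Jiao et al. (2018) avoided such assumptions for entropy estimation with fixed $k$ and smoothness $\beta\le2$, and suggested that jackknife weights might exploit $\beta>2$. To our knowledge, the worst-case integrated risk over an ordinary Hölder ball has not been determined, either for one order or for combinations.

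This paper determines both, for all $\beta$ and $d$, with nonrandom weights and orders up to $n/2$. On a ball, for example, the best combination has worst-case mean integrated squared error (MISE) of order
$$n^{-\min\{2\beta/(3\beta+d),\ 5/(d+7)\}}.$$
The second exponent is forced by two fixed, infinitely differentiable densities, one locally constant and one locally proportional to $x_1^2$. For $d\le7$ a single order attains the displayed rate, so the conclusion of Kung et al. holds as a statement about minimax rates. For $d\ge8$ and large $\beta$ it fails.

Section 2 proves a lower bound for all weights, matching upper bounds, and a faster rate for distance-dependent weights. Section 3 compares the resulting exponents, and Section 4 lists what remains open.

## 2. Risk of nearest neighbor density estimates

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. Let $D_{(k)}(x)$ be the distance from $x$ to the $k$th nearest observation, and $C_d$ the volume of the unit ball. With $N=\lfloor n/2\rfloor$ and nonrandom real weights $\omega_k$, put
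$$U_k^*(x)=\frac{k-1}{nC_dD_{(k)}^d(x)},\qquad \hat f_\omega=\sum_{k=3}^N\omega_kU_k^*.$$
The weights may depend on $n$ in any way. They need not be bounded or sum to one.

Fix $\beta,L>0$ and let $m=\lceil\beta\rceil-1$. Write $|D^jf(x)|=\sup_{|e|=1}|\partial_e^jf(x)|$. Let $\mathcal F$ be the set of densities with $|D^jf|\le L$ for $0\le j\le m$ and $|D^mf(x)-D^mf(y)|\le L|x-y|^{\beta-m}$. The worst-case risk is
$$R(\hat f)=\sup_{f\in\mathcal F}\Big\{E\int_\Omega|\hat f-f|^q\Big\}^{1/q}.$$
We treat two cases together:

- the *local* case, with $\Omega=B(0,1)$, $1\le q<\infty$ and $\kappa=1$;
- the *global* case, with $\Omega=\mathbb R^d$, $1<q<\infty$ and $\kappa=1-1/q$.

Define
$$\gamma_0=\frac{\kappa\beta}{\beta+d},\qquad \gamma_1=\frac{2+1/q}{d+2},\qquad \gamma=\min(\gamma_0,\gamma_1).$$
Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $\beta,d,L,q$. We assume that $n$ exceeds such a constant. The symbol $\|\cdot\|_q$ denotes the $L_q$ norm of a random variable.

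Let $\mu_x(r)$ be the probability of $B(x,r)$. Let $g_x(t)$ be the average of $f$ over the smallest ball centered at $x$ that has probability $t$. The variables $T_k=\mu_x(D_{(k)})$ are uniform order statistics, and almost surely
$$U_k^*(x)=M_k\,g_x(T_k),\qquad M_k=\frac{k-1}{nT_k}.\tag{1}$$

### 2.1. A lower bound for all weights

Put $W_k=\sum_{j\le k}\omega_j$, where $\omega_j=0$ outside $\{3,\dots,N\}$, and let $W=W_n$. Define
$$\sigma^2=\sum_{k=3}^n\frac{W_k^2}{(k-1)(k-2)},\qquad p_\omega=\frac1{n\sigma^2}.$$
The quadratic form minimized by Kung et al. is $\sum_{k,l}\omega_k\omega_l/\{\max(k,l)-2\}=\sigma^2+W^2/(n-1)$. We first show that $\sigma$ controls both the noise and the weight placed on small balls.

**Lemma 1.** *(a) The sum $S=\sum_k\omega_kM_k$ satisfies $ES=W$ and $E|S-W|\ge c\sigma$.*

*(b) There is a polynomial $K$, depending only on $n$ and $\omega$, with $K(0)=0$ and $K(1)=W$, such that*
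$$E\hat f_\omega(x)=\int_0^1g_x(t)\,dK(t),\qquad \int_0^1\frac{K(t)^2}{t^2}\,dt\le\frac1{p_\omega}.\tag{2}$$

**Proof.** Put $T_{n+1}=M_{n+1}=1$. The variables $\log(T_{k+1}/T_k)$ are independent exponentials with means $1/k$. Hence $M_k=M_{k+1}(1+\zeta_k)$, where $\zeta_k$ is centered and independent of $M_{k+1},\dots,M_n$. Thus $M_k$ is a reverse martingale. For $k\ge3$, direct calculation gives
$$E(M_k-M_{k+1})^2=\frac{n-1}{n(k-1)(k-2)},\qquad \|M_k-M_{k+1}\|_{5/2}\le \frac Ck.$$
Since $S-W=\sum_{k=3}^nW_k(M_k-M_{k+1})$, we have $\|S-W\|_2\asymp\sigma$. For martingale differences $Y_k$, the square function inequality (Burkholder, 1973) and Minkowski's inequality give $\|\sum Y_k\|_{5/2}^2\le C\sum\|Y_k\|_{5/2}^2$. So $\|S-W\|_{5/2}\le C\sigma$. Part (a) follows from $\|Y\|_2\le\|Y\|_1^{1/6}\|Y\|_{5/2}^{5/6}$.

Multiplying the density of $T_k$ by $(k-1)/(nt)$ gives the density of $T_k'\sim\mathrm{Beta}(k-1,n-k+1)$. So the first formula in (2) holds with
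$$K(t)=\sum_k\omega_kP(T_k'\le t)=\sum_{k=3}^nW_k\binom{n-1}{k-1}t^{k-1}(1-t)^{n-k}.$$
By Jensen's inequality,
$$\int_0^1\frac{K^2}{t^2}\,dt\le\sum_{k=3}^nW_k^2\binom{n-1}{k-1}\int_0^1t^{k-3}(1-t)^{n-k}\,dt=(n-1)\sigma^2.\qquad\square$$

**Theorem 1.** *For every choice of nonrandom weights $\omega_3,\dots,\omega_N$,*
$$R(\hat f_\omega)\ge c\{\sigma+\min(1,p_\omega)^\gamma\}.$$
*In particular, $R(\hat f_\omega)\ge cn^{-\gamma/(2\gamma+1)}$.*

**Proof.** Write $\epsilon=R(\hat f_\omega)$. By Jensen's inequality, $\int_\Omega(E|\hat f_\omega-f|)^q\le\epsilon^q$ for every $f\in\mathcal F$. We shall use
$$\sum_k|\omega_k|\le2n^2\sigma,\qquad P(T_k>3/4)+P(T_k'>3/4)\le Ce^{-cn}\quad(k\le N).\tag{3}$$

*Step 1: a flat density.* Let $\chi\le1$ be a smooth, compactly supported density equal to 1 on the centered ball of volume $7/8$. Put $f_a(y)=a\chi(a^{1/d}y)$. For a small constant $a_0$ and all $a\le a_0$, the density $f_a$ obeys the bounds defining $\mathcal F$ with $L/2$ in place of $L$. Moreover, there is a centered ball $B_a\supset B(0,1)$, of volume at least $c/a$, such that $f_a=a$ on the ball of probability $3/4$ around any point of $B_a$.

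Take $f=f_{a_0}$ and $x\in B(0,1)$. Then $\hat f_\omega(x)=a_0S$ unless $T_N>3/4$. By (3) and the Cauchy–Schwarz inequality,
$$E|S-1|\le C\epsilon+Cn^2\sigma e^{-cn}.$$
Also $|W-1|\le E|S-1|$ and $E|S-W|\le2E|S-1|$. Lemma 1(a) therefore gives
$$\sigma+|W-1|\le C\epsilon.\tag{4}$$

If $\epsilon$ exceeds a fixed small constant $\epsilon_0$, the theorem follows from (4). So assume $\epsilon\le\epsilon_0$, whence $\sigma\le1$ and $W\ge1/2$. Since $W_k=W$ for $k\ge N$, we then have $1/n\le p_\omega\le C$. Below, $\eta$ is a sufficiently small constant.

*Step 2: oscillation at a low level.* Let $h=(\eta p_\omega)^{1/(\beta+d)}$ and $a=c_1h^\beta$. Let $\varphi$ be smooth and supported in $B(0,1)$, with $\int\varphi=0$, $|\varphi|\le1/2$ and $\varphi=1/2$ on $B(0,1/4)$. Pack disjoint balls $B(y_i,h)$ into $\Omega\cap B_a$, with total volume at least $c$ in the local case and $c/a$ in the global case. For a small constant $c_1$ and all signs $\theta_i=\pm1$, the density
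$$f^\theta(y)=f_a(y)+a\sum_i\theta_i\,\varphi\{(y-y_i)/h\}$$
belongs to $\mathcal F$.

Let $x\in B(y_i,h/4)$, and let $\theta,\theta'$ differ only in coordinate $i$. The two densities give the same probability to $B(x,r)$ for $r\ge2h$. Hence $g_x^\theta(t)=g_x^{\theta'}(t)$ for $t\ge t_1$, where $t_1=\frac32aC_d(2h)^d\le C\eta p_\omega$.

For $t\le t_1$, both densities lie between $a/2$ and $3a/2$ on the balls concerned. If $v(t)$ is the volume of the ball of probability $t$, then $g=t/v$ and $0<v'\le2/a$. So $|tg'|=|g-g^2v'|\le Ca$. Integration by parts and (2) yield
$$|E_\theta\hat f_\omega(x)-E_{\theta'}\hat f_\omega(x)|\le Ca\int_0^{t_1}\frac{|K(t)|}t\,dt\le Ca\,(t_1/p_\omega)^{1/2}\le \frac a2.$$
But $|f^\theta(x)-f^{\theta'}(x)|=a$, so one of the two biases is at least $a/4$ in absolute value. Averaging over $\theta$, as in Assouad's method, and integrating over $x$ gives $\epsilon\ge ca^\kappa\ge cp_\omega^{\gamma_0}$.

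*Step 3: a quadratic zero.* Take a smooth, compactly supported density that is proportional to $y_1^2$ on a centered ball of probability $7/8$. Dilate it by a large fixed factor. The result $f$ lies in $\mathcal F$, and $f(y)=\nu y_1^2$ on the ball of probability $3/4$ around any $x\in B(0,1)$, for a constant $\nu>0$.

The average of $\nu y_1^2$ over $B(x,r)$ is $\nu(x_1^2+z)$, where $z=r^2/(d+2)$. Its integral is $\nu'z^{d/2}(x_1^2+z)$, for another constant $\nu'$. Let $Z(v)$ be the positive solution of $Z^{d/2}(v+Z)=1$, and put $\rho(t)=(t/\nu')^{1/(d+2)}$. Then, for $t\le3/4$,
$$g_x(t)=\nu\{x_1^2+z(t,x_1)\},\qquad z(t,u)=\rho(t)^2Z\{u^2/\rho(t)^2\}.$$
By (2) and (3), whenever $\sigma\le1$, the bias at $x\in B(0,1)$ is
$$\operatorname{bias}(x)=\nu\Big\{(W-1)x_1^2+\int_0^1z(t,x_1)\,dK(t)\Big\}+O(e^{-cn}).\tag{5}$$
The function $Z$ is analytic near $[0,\infty)$. Its equation and implicit differentiation give
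$$(1+v)^{-2/d}\le Z(v)\le1,\qquad |vZ'(v)|\le2,\qquad Z'(0)=-\frac2{d+2}.\tag{6}$$

The coefficient of $u^2$ in $z(t,u)$ is $Z'(0)$ *for every $t$*. Weights summing to nearly one cannot cancel it, and we now isolate it. Choose a polynomial $\psi$ such that, for $0\le i\le d+2$, the moment $\int_{-1}^1u^{2i}\psi(u)\,du$ equals 1 if $i=1$ and 0 otherwise. Set
$$\Psi(y)=\int_{-1}^1\psi(u)\,y^2Z(u^2/y^2)\,du.$$
Expanding $Z$ at zero shows that $\Psi(y)-Z'(0)$ and $y\Psi'(y)$ are $O(y^{-2(d+2)})$ as $y\to\infty$. By (6), $y\Psi'(y)$ is bounded for bounded $y$.

Put $t_2=\eta p_\omega$, $\xi=\rho(t_2)\le1/2$ and $\Phi(t)=\Psi\{\rho(t)/\xi\}$. Then
$$|t\Phi'(t)|\le C\min\{1,(t_2/t)^2\},\qquad \Phi(1)=Z'(0)+O(t_2^2).$$
Integration by parts, the Cauchy–Schwarz inequality and (2) give
$$\int_0^1\Phi\,dK=W\Phi(1)-\int_0^1K\Phi'\,dt=-\frac{2W}{d+2}+O(\eta^{1/2}).$$
For $x'\in\mathbb R^{d-1}$ with $|x'|\le1/2$, it follows from (5) that
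$$\int_{-1}^1\psi(u)\operatorname{bias}(\xi u,x')\,du=\nu\xi^2\Big\{W-1-\frac{2W}{d+2}+O(\eta^{1/2})\Big\}+O(e^{-cn}).$$
By (4), this is at most $-c\xi^2$ when $\epsilon_0$ and $\eta$ are small. The last term is negligible because $\xi^{d+2}\ge c/n$. Since $\psi$ is bounded, Hölder's inequality and integration over $x'$ give $\epsilon^q\ge c\xi^{2q+1}\ge cp_\omega^{q\gamma_1}$.

The three steps prove the first assertion. Minimizing over $\sigma$ proves the second. $\square$

### 2.2. Matching upper bounds

For $0<s\le\beta$, put $J=\lceil s/2\rceil$. Let $w_1,\dots,w_J$ solve the Vandermonde system
$$\sum_{j=1}^Jw_j=1,\qquad \sum_{j=1}^Jw_jj^{2i/d}=0\quad(1\le i<J),$$
and set $\hat f_{k,s}=\sum_jw_jU_{jk}^*$. These are extrapolation weights of the kind used by Berrett et al. (2019). For $s\le2$ we have $\hat f_{k,s}=U_k^*$. We use only $s=\min(\beta,2)$ and $s=\beta$. From now on, $p=k/n$ and $k_0\le k\le N/J$, where $k_0=\lceil2q\rceil+2$.

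Define
$$A_x(r)=\sum_{j=0}^m|D^jf(x)|\,r^j+r^\beta.$$
By Taylor's theorem, $f\le CA_x(r)$ on $B(x,r)$. Let $r_x(t)$ solve $r^dA_x(r)=t$, and put $\lambda_x(t)=A_x(r_x(t))=t/r_x(t)^d$. Both functions increase with $t$, so $\lambda_x(t)\le\lambda_x(p)\max(1,t/p)$.

We also have $g_x(t)\le C\lambda_x(t)$. Indeed, if the ball of probability $t$ has radius at least $r_x(t)$, then $g_x(t)\le\lambda_x(t)/C_d$. Otherwise the Taylor bound applies.

Let $\mathcal Mf$ be the Hardy–Littlewood maximal function. Then $g_x\le\mathcal Mf(x)$, and (1) gives
$$f(x)+\|U_{jk}^*(x)\|_q\le C\min\{\lambda_x(p),\mathcal Mf(x)\}\qquad(1\le j\le J).\tag{7}$$
The weak type inequality $\operatorname{vol}\{\mathcal Mf>u\}\le C/u$ (Stein, 1970, Chapter I) gives, in both cases,
$$\int_\Omega\min(a,\mathcal Mf)^q\le Ca^{\kappa q}\qquad(a>0).\tag{8}$$
Taking $a=L$ shows that $\int_\Omega(\mathcal Mf)^q\le C$.

Finally, let $\ell(x)$ solve $A_x(\ell)=2f(x)$, with $\ell(x)=0$ if $f(x)=0$, and put $\tau(x)=2f(x)\ell(x)^d$. Roughly, $\tau(x)$ is the probability of the largest ball on which $f$ stays comparable to $f(x)$. Set
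$$\Delta_p(x)=\begin{cases}\lambda_x(p),&\tau(x)\le p,\\ f(x)\{p/\tau(x)\}^{s/d},&\tau(x)>p.\end{cases}$$

**Lemma 2.** *For all $f\in\mathcal F$ and all $x$, we have $\|\hat f_{k,s}(x)-f(x)\|_q\le C\{f(x)k^{-1/2}+\Delta_p(x)\}$.*

**Proof.** If $\tau\le p$, use (7). Otherwise consider $F(y)=f(x+\ell y)/f(x)$. Its derivatives at zero and its Hölder constant are bounded, and $F(0)=1$. So $1/2\le F\le C$ on a ball of fixed radius. Within that ball, odd Taylor terms integrate to zero, and the average of $F$ over $B(0,r)$ is
$$G=1+\sum_{1\le i<J}a_ir^{2i}+O(r^s),\qquad |a_i|\le C.$$
For $t\le c\tau$, we have $g_x(t)=f(x)G$ at the radius satisfying $r^2=\{2t/(C_d\tau G)\}^{2/d}$. Substitute each of these two relations into the other. Each round gains one power of $(t/\tau)^{2/d}$, until the error is $O\{(t/\tau)^{s/d}\}$. Thus, with bounded $a_i'$,
$$\frac{g_x(t)}{f(x)}=1+\sum_{1\le i<J}a_i'\Big(\frac t\tau\Big)^{2i/d}+O\Big\{\Big(\frac t\tau\Big)^{s/d}+\Big(\frac t\tau\Big)^{s/d+1}\Big\}.\tag{9}$$
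This holds for $t>c\tau$ as well, since then $g_x(t)\le C\lambda_x(t)\le Cf(x)t/\tau$.

The beta variable $Y=nT_{jk}/(jk)$ has bounded moments of each fixed positive order. It also satisfies $\|1/Y\|_{2q}\le C$ and $\|Y-1\|_{2q}\le Ck^{-1/2}$. Hence, for each fixed $a\ge0$,
$$\|M_{jk}(T_{jk}/p)^a-j^a\|_q\le Ck^{-1/2}.$$
Insert (9) into (1) and sum with the weights $w_j$. The terms with $1\le i<J$ cancel up to $O(k^{-1/2})$ in $L_q$, and the remainder is $O\{(p/\tau)^{s/d}\}$. $\square$

The next lemma shows that no zero of finite order is worse than the quadratic one. When $q=d=1$, we replace $\gamma_1=1$ in the upper bounds by a fixed number in $(\gamma_0,1)$, which leaves $\gamma$ unchanged. Put
$$\phi_s(p)=\begin{cases}p^{\min(\gamma_1,s/d)},&\gamma_1\ne s/d,\\ p^{s/d}\{\log(e/p)\}^{1/q},&\gamma_1=s/d.\end{cases}$$

**Lemma 3.** *Let $F\ge0$ be a function on $\mathbb R^d$ whose $m$th derivative satisfies the Hölder condition of $\mathcal F$, and suppose that $\max_{0\le j\le m}|D^jF(0)|=1$. Define $A,\lambda,\tau,\Delta$ from $F$. Then, for every sufficiently small constant $\delta$,*
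$$\int_{B(0,\delta)}\Delta_p^q\le C\phi_s(p)^q\qquad(0<p\le1).$$

**Proof.** On $B(0,1)$, the derivatives of $F$ up to order $m$ are bounded, and so is $\tau$. We claim that, for bounded $t$,
$$\int_{B(0,\delta)\cap\{\tau\le t\}}\lambda_x(t)^q\,dx\le Ct^{q\gamma_1}.\tag{10}$$
On $\{2^{i-1}p<\tau\le2^ip\}$ we have $\Delta_p(x)\le C2^{-is/d}\lambda_x(2^ip)$. So (10) bounds the integral in the lemma by
$$C\sum_{i\ge0:\ 2^ip\le C}(2^ip)^{q\gamma_1}2^{-iqs/d}\le C\phi_s(p)^q.$$
Since $\lambda_x(t)$ is bounded for bounded $t$, it suffices to prove (10) for $t$ below a small constant.

Fix $j$ with $|D^jF(0)|=1$. By continuity, $|\partial_e^jF|\ge1/4$ on $B(0,2\delta)$ for all $e$ in a spherical cap of fixed size. Let $x\in B(0,\delta)$ have $\tau(x)\le t$, and write $r=r_x(t)$ and $\lambda=\lambda_x(t)$. Then $r\le t^{1/(\beta+d)}$ and $\lambda\ge r^m/4$. Hence $r^\beta/\lambda\to0$ uniformly as $t\to0$. The condition $\tau(x)\le t$ means $\lambda\ge2F(x)$, so
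$$\sum_{i=1}^m|D^iF(x)|\,r^i\ge\lambda/3.\tag{11}$$
This is impossible if $m=0$, so let $m\ge1$.

We use nonnegativity as in Glaeser (1963). A step of length $6r$ against the gradient gives
$$0\le F(x)-6r|\nabla F(x)|+Cr^{\min(\beta,2)}.$$
The terms with $i\ge2$ in (11) are $O(r^2)$, so $\lambda\le Cr^{\min(\beta,2)}$. For $\beta\le2$ this contradicts $r^\beta/\lambda\to0$, and the set in (10) is empty. For $\beta>2$, it combines with $\lambda r^d=t$ to give
$$\lambda\le Ct^{2/(d+2)}.\tag{12}$$
If $j=0$, then $\lambda\ge1/4$ and the set is again empty. So assume $j\ge1$.

By Rolle's theorem, $F$ has at most $j$ monotone pieces on any chord of $B(0,2\delta)$ whose direction $e$ is in the cap. Each piece contributes at most $\Lambda$ to the integral of $|\partial_eF|$ over $\{F\le\Lambda\}$. The cap contains a basis with bounded condition number. Integrating over chords in these $d$ directions gives
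$$\int_{B(0,2\delta)\cap\{F\le\Lambda\}}|\nabla F|\le C\Lambda\qquad(\Lambda>0).\tag{13}$$

On the other hand, (11) and the equivalence of norms on polynomials of degree $m-1$ show that the average of $|\nabla F|$ over $B(x,r)$ is at least $c\lambda/r-Cr^{\beta-1}\ge c'\lambda/r$. Also $F\le C\lambda$ on this ball.

Let $E_\Lambda$ be the set of such $x$ with $\Lambda/2<\lambda_x(t)\le\Lambda$. On this set $r\asymp r_\Lambda=(t/\Lambda)^{1/d}$. Integrate the last lower bound over $x\in E_\Lambda$. Fubini's theorem and (13) give
$$\operatorname{vol}(E_\Lambda)\,\Lambda/r_\Lambda\le C\Lambda,$$
that is, $\operatorname{vol}(E_\Lambda)\le Cr_\Lambda$. By (12), the integral in (10) is therefore at most
$$C\sum_\Lambda\Lambda^{q-1/d}t^{1/d},$$
where $\Lambda$ runs over dyadic values with $t\le\Lambda\le Ct^{2/(d+2)}$. If $qd>1$, this is $O(t^{(2q+1)/(d+2)})$. If $q=d=1$, it is $O\{t\log(1/t)\}$. In both cases (10) follows. $\square$

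Define
$$b(p)=\begin{cases}p^{2/d}\{\log(e/p)\}^{1/q},&d=4q\text{ and }\gamma_0\ge2/d,\\ p^{\min(\gamma,2/d)},&\text{otherwise.}\end{cases}$$

**Theorem 2.** *(a) Uniformly for $k_0\le k\le N$,*
$$R(U_k^*)\asymp k^{-1/2}+b(k/n).$$
*(b) For $k_0\le k\le N/\lceil\beta/2\rceil$,*
$$R(\hat f_{k,\beta})\le C\{k^{-1/2}+(k/n)^\gamma\}.$$

**Proof.** We use the local scale of Fefferman and Phong (1978),
$$h(x)=\max_{0\le j\le m}|D^jf(x)|^{1/(\beta-j)}\le C.$$
For $0<r\le h(x)$ we have $r^\beta\le\{r/h(x)\}^{\beta-m}\sum_j|D^jf(x)|r^j$. Since $f\ge0$, the equivalence of norms on polynomials gives a constant $\delta_0>0$ such that
$$\mu_x(r)\ge cr^dA_x(r)\ge cr^{\beta+d}\qquad\text{for }r\le\delta_0h(x).\tag{14}$$

Put $H=p^{1/(\beta+d)}$. Where $h(x)<H$, we have $\lambda_x(p)\le A_x(H)\le CH^\beta$. By (7) and (8), this region contributes at most $CH^{\beta\kappa q}=Cp^{q\gamma_0}$ to the $q$th power of the risk. The exponent $\beta/(\beta+d)$ and the use of a maximal function at this stage have counterparts in Jiao et al. (2018).

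Fix $\delta\le\delta_0$ as in Lemma 3. By the Vitali covering lemma, $\Omega\cap\{h\ge H\}$ is covered by balls $B(x_i,\delta h_i)$, with centers in that set and $h_i=h(x_i)$, such that the balls $B(x_i,\delta h_i/5)$ are disjoint. In the local case, comparing volumes gives $\sum h_i^d\le C$. In the global case, comparing probabilities through (14) gives $\sum h_i^{d+\beta}\le C$. In both cases,
$$\sum_ih_i^{d+\beta q(1-\kappa)}\le C.\tag{15}$$

The function $F_i(y)=h_i^{-\beta}f(x_i+h_iy)$ satisfies the assumptions of Lemma 3. With $p_i=p/h_i^{\beta+d}\in[cp,1]$, the definitions scale exactly:
$$\Delta_p^f(x_i+h_iy)=h_i^\beta\,\Delta_{p_i}^{F_i}(y).$$
Lemma 3 and (15) now give
$$\int_{\Omega\cap\{h\ge H\}}\Delta_p^q\le C\sum_ih_i^{d+\beta q}\phi_s(p_i)^q\le C\sup_{cp\le t\le1}\{(p/t)^{\gamma_0}\phi_s(t)\}^q\le C\max\{p^{\gamma_0},\phi_s(p)\}^q.$$
By Lemma 2,
$$R(\hat f_{k,s})\le C\big[k^{-1/2}+\max\{p^{\gamma_0},\phi_s(p)\}\big].$$
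Note that $\beta/d>\gamma_0$, and that $\gamma_1=2/d$ exactly when $d=4q$. So the maximum is of order $p^\gamma$ for $s=\beta$, and of order $b(p)$ for $s=\min(\beta,2)$. This proves both upper bounds.

For the lower bound in (a), we have $\sigma^2=1/(k-2)-1/(n-1)\asymp1/k$. Theorem 1 gives $R(U_k^*)\ge c(k^{-1/2}+p^\gamma)$, which suffices unless $p$ is small. For small $p$, use (5) with $W=1$ and $K$ the distribution function of $T_k'$. The Paley–Zygmund inequality gives $P(T_k'\ge p/4)\ge c$, and $z(t,u)$ is positive and increasing in $t$. By (6), the bias is therefore at least $c(p/x_1^2)^{2/d}$ when $x\in B(0,1)$ and $x_1\ge Cp^{1/(d+2)}$. Hence
$$R(U_k^*)^q\ge cp^{2q/d}\int_{Cp^{1/(d+2)}}^{1/2}u^{-4q/d}\,du.$$
The right side is at least $cp^{2q/d}$, and at least $cp^{2q/d}\log(e/p)$ when $d=4q$. $\square$

Orders $3\le k<k_0$ have risk bounded away from zero, by Theorem 1. Balancing the terms in Theorem 2 thus gives the main conclusion.

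**Corollary 1.** *Over nonrandom weights on the orders $3,\dots,N$,*
$$\inf_\omega R(\hat f_\omega)\asymp n^{-\gamma/(2\gamma+1)}.$$
*A single order attains this rate if and only if $d<4q$, or $\gamma_0<2/d$, or both $d>4q$ and $\gamma_0=2/d$. In those cases the rate is attained exactly when $k\asymp n^{2\gamma/(2\gamma+1)}$.*

*In the remaining cases the best single order has risk of order $n^{-2/(d+4)}$ if $d>4q$, and $n^{-2/(d+4)}(\log n)^{4/(d+4)}$ if $d=4q$.*

Taking $q=2$ gives the following.

**Corollary 2.** *Among these combinations, the smallest worst-case MISE is of order $n^{-\alpha}$, where*
$$\alpha=\min\Big\{\frac{2\beta}{3\beta+d},\frac5{d+7}\Big\}\ \text{ on }B(0,1),\qquad \alpha=\min\Big\{\frac\beta{2\beta+d},\frac5{d+7}\Big\}\ \text{ on }\mathbb R^d.$$
*In either case, a single order attains this rate for every $\beta$ if and only if $d\le7$. The optimal order is then $k\asymp n^\alpha$.*

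### 2.3. Weights computed from the distances

The exponent $\gamma_1$ arises because the weights are attached to ranks. It disappears if we extrapolate in the observed radii, an idea used by Okuno and Shimodaira (2020) for classification. Let $J=\lceil\beta/2\rceil$ and $d_j=D_{(jk)}(x)$, and form the Lagrange weights
$$\hat w_j=\prod_{i\le J,\ i\ne j}\frac{d_i^2}{d_i^2-d_j^2}.$$
Put $\tilde f_k=\sum_j\hat w_jU_{jk}^*$ if $\sum_j|\hat w_j|\le Q$, and $\tilde f_k=U_k^*$ otherwise.

**Theorem 3.** *There is a constant $Q=Q(\beta,d,L)$ such that, for $k_0\le k\le N/J$,*
$$R(\tilde f_k)\le C\{k^{-1/2}+(k/n)^{\gamma_0}\}.$$
*Thus, when $\gamma_0>\gamma_1$, a suitable $k$ gives a strictly faster rate than any $\hat f_\omega$.*

**Proof.** We always have $|\tilde f_k|\le Q\sum_jU_{jk}^*$. So for any constant $C_1$, the region $\{h<C_1H\}$ contributes at most $Cp^{q\gamma_0}$, as before.

Let $h(x)\ge C_1H$, and let $\mathcal E$ be the event that $|T_{jk}/p-j|\le1/4$ for all $j\le J$. Binomial tail bounds give $P(\mathcal E^c)\le Ce^{-ck}$. For large $C_1$, (14) shows that $d_J\le CH\le\delta_0h(x)$ on $\mathcal E$. It also gives
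$$\mu_x'(r)\le Cr^{d-1}A_x(r)\le C\mu_x(r)/r\qquad(r\le\delta_0h(x)).$$
Hence $\log(T_{(j+1)k}/T_{jk})\le C\log(d_{j+1}/d_j)$. On $\mathcal E$ it follows that $d_{j+1}/d_j\ge1+c$, so $\sum|\hat w_j|$ is bounded by a constant. We take $Q$ to be that constant.

The average of $f$ over $B(x,r)$ is a polynomial in $r^2$, of degree less than $J$ and with constant term $f(x)$, plus $O(r^\beta)$. The weights $\hat w_j$ reproduce the constant term. By (1), on $\mathcal E$,
$$|\tilde f_k(x)-f(x)|\le CH^\beta+C\mathcal Mf(x)\sum_j|M_{jk}-1|.$$
On $\mathcal E^c$ the error is at most $C\mathcal Mf(x)(1+\sum_jM_{jk})$. Therefore
$$\|\tilde f_k(x)-f(x)\|_q\le C\{H^\beta+k^{-1/2}\mathcal Mf(x)\}.$$
By (15), $\Omega\cap\{h\ge H\}$ has volume at most $CH^{-\beta q(1-\kappa)}$. Integration and (8) finish the proof. $\square$

## 3. Comparison of the methods

Table 1 compares the methods under MISE on a ball, with $\beta=6$. Its first two rows are exact, and its third is the guarantee of Theorem 3. The last row is the classical rate of a kernel estimate of sufficiently high order.

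**Table 1.** Exponents $\alpha$ in the worst-case MISE $n^{-\alpha}$ on $B(0,1)$, for $\beta=6$. The starred rate carries an extra factor $(\log n)^{2/3}$.

| $d$ | 1 | 2 | 4 | 7 | 8 | 12 |
|---|---|---|---|---|---|---|
| Best single order | 5/8 | 5/9 | 5/11 | 5/14 | 1/3* | 1/4 |
| Best nonrandom weights | 5/8 | 5/9 | 5/11 | 5/14 | 1/3 | 5/19 |
| Distance weights | 12/19 | 3/5 | 6/11 | 12/25 | 6/13 | 2/5 |
| Kernel estimate | 12/13 | 6/7 | 3/4 | 12/19 | 3/5 | 1/2 |

The first two rows do not change when $\beta$ increases further. In fact, they are constant once $\beta\ge5d/(2d-1)$. Below that threshold, a single order still gains from smoothness beyond two derivatives when $d\le7$, because its worst case then lies in regions of low density.

For $\beta=2$ and loss on a ball, the optimal order is $k\asymp n^{4/(d+6)}$ for every $q$, and no nonrandom weights improve the rate. In the plane this is $k\asymp n^{1/2}$, the order recommended by Kung et al. (2012), and the worst-case MISE is of order $n^{-1/2}$. The pointwise choice $k\asymp n^{2/3}$ gives only $n^{-1/3}$. This is a worst-case statement, and it does not account for their simulations, which used normal densities and normal mixtures. For $d\ne2$, the order $n^{1/d}$ is not optimal for this class.

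## 4. Conclusion and future research

Over Hölder balls, we have found the exact rate of the best nonrandom linear combination of nearest neighbor estimates of orders up to $n/2$. For $d<4q$, combining orders can improve the worst-case risk by at most a constant factor. In every dimension, quadratic zeros limit what such weights can gain from smoothness.

Our bounds do not identify leading constants, and the optimal tuning depends on $\beta$. Theorem 1 does not cover data-dependent weights, orders that vary with $x$, or the nonlinear estimate of Biau et al. (2011). It would also be useful to know whether quadratic zeros impose a similar limit on weighted nearest neighbor estimates of entropy.
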